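\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prob}[lemma]{Problem}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Q}{\mathcal Q}
\newcommand{\bM}{\mathbb M}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ten}{\otimes}
\newcommand{\vten}{\overline{\otimes}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dom}{dom}

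\begin{document}
\title{Tightening complete modified logarithmic Sobolev inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Rothaus lemma, which removes the additive defect from a logarithmic Sobolev inequality, is false for matrix-valued functions. We prove that the defect can nevertheless be removed from the modified inequality. Suppose that a GNS-symmetric quantum Markov semigroup on a $\sigma$-finite von Neumann algebra has spectral gap $\la>0$ and that, with any reference system, relative entropy is at most $A$ times entropy production plus $B$. Then its complete modified logarithmic Sobolev constant is at least a universal multiple of $\la/(\la A+B+1)$. Optimizing over $(A,B)$ determines the constant up to a universal factor. For ergodic GNS-symmetric semigroups that are trace class at some time, it follows that the modified inequality implies its complete version. For finite reversible chains on graphs with a fixed excluded minor, the complete constant is bounded below by a multiple of the scalar logarithmic Sobolev constant. We also give a drift criterion on matrix algebras. It finds the order of the complete constant of a quantum birth-death process uniformly at low temperature.
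\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Many proofs of Gross' logarithmic Sobolev inequality (LSI) \cite{Gross} have two steps. One first obtains a \emph{defective} inequality
\[ \Ent_\mu(f^2)\le A\,\E(f,f)+B\|f\|_2^2, \]
which says nothing about functions of small entropy. One then removes the defect $B$ using the spectral gap and the lemma of Rothaus \cite{Rothaus}. The second step is called tightening (see \cite[Section 5.1]{BGL}). It is the reason why rough information, such as a heat kernel bound or a Lyapunov function, is enough for exponential decay of entropy.

For quantum systems and matrix-valued functions, the inequality that tensorizes is the {\bf complete modified logarithmic Sobolev inequality} (CMLSI) \cite{GJL}. It concerns non-ergodic semigroups, and there the scheme above breaks down. Bardet and Rouz\'e \cite{BR} showed that the tight LSI fails for non-ergodic semigroups on matrix algebras. Gao, Junge, LaRacuente and Li \cite[Proposition 1.5]{GJLL} showed that the LSI and the Rothaus lemma already fail for $\bM_2$-valued functions. They avoided tightening and proved $\al_c\ge 1/(2t_{cb})$, where $\al_c$ is the CMLSI constant and $t_{cb}$ is the mixing time in the completely positive order. In finite dimensions, Gao and Wang \cite{GW2} recently replaced this mixing condition by conditional hyperboundedness and a gap.

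Neither condition is necessary for CMLSI, as the depolarizing semigroup on a non-atomic probability space shows. We ask the following question.
\begin{quote}
\emph{Does tightening survive the failure of the Rothaus lemma? That is, given a spectral gap, is it enough to verify CMLSI on states of large relative entropy?}
\end{quote}
We show that the answer is yes for all GNS-symmetric semigroups:
\begin{equation}\label{eq:diagram}
\boxed{\text{Spectral gap}}\ +\ \boxed{\text{Defective CMLSI}}\ \Longleftrightarrow\ \boxed{\text{CMLSI}}
\end{equation}

\subsection{Tightening without the Rothaus lemma}
Let $(\M,\tau)$ be a finite von Neumann algebra and $T_t=e^{-tL}$ a $\tau$-symmetric quantum Markov semigroup (QMS) with Dirichlet form $\E$. Let $E$ be the trace preserving conditional expectation onto its fixed point algebra $\N$. The spectral gap $\la$ is the best constant in $\la\|x-Ex\|_2^2\le\E(x,x)$. Write $\A=\dom(\E)\cap\M$, and $\A_{++}$ for the positive invertible elements of $\A$. For $\rho\in\A_{++}$, the relative entropy and the entropy production are
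\[ D(\rho)=D(\rho\|E\rho)=\tau(\rho\ln\rho-E\rho\ln E\rho),\qquad I(\rho)=\E(\rho,\ln\rho). \]
The MLSI constant $\al_1$ is the largest $\al$ such that $2\al D\le I$. Equivalently, $D(T_t\rho)\le e^{-2\al t}D(\rho)$ for all states \cite[Proposition A.3]{BGJ}. Throughout the paper $c_0=10^{-6}$. No attempt is made to optimize this value.

\begin{theorem}\label{thm:trace}
Let $T_t$ be a symmetric QMS on a finite von Neumann algebra, not necessarily ergodic, with spectral gap $\la>0$. Suppose that for some $A,B\ge0$,
\begin{equation}\label{eq:defect}
D(\rho)\le A\,I(\rho)+B\,\tau(\rho),\qquad \rho\in\A_{++}.
\end{equation}
Then
\[ \al_1\ge \frac{c_0\,\la}{\la A+B+1}. \]
\end{theorem}

The closest earlier work is \cite{GW2}. Its method applies a defective inequality for the energy $\E(\sqrt\rho,\sqrt\rho)$ to the remainder $(\sqrt\rho-\sqrt{E\rho})^2$. This cannot be done with \eqref{eq:defect}. Even for a scalar chain on three points, the remainder can vanish at one point and not at its neighbor, and then its entropy production is infinite. We instead cut $\rho$ into levels and give each piece a small positive background from $\N$. A smaller background raises both the entropy production and the entropy of the piece. The main work is to choose it so that the two effects match.

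\subsection{GNS-symmetric semigroups}
Now let $\M$ be a $\sigma$-finite von Neumann algebra with a normal faithful state $\phi$, and let $T_t$ be GNS-symmetric: $\phi(xT_t(y))=\phi(T_t(x)y)$. Let $E$ be the $\phi$-preserving conditional expectation onto the fixed point algebra, and $\la$ the spectral gap for the norm $\phi(x^*x)^{1/2}$. Denote by $S_b(\M,\phi)$ the states with $C^{-1}\phi\le\rho\le C\phi$ for some $C$. We put
\begin{equation}\label{eq:I}
D(\rho)=D(\rho\|\rho\circ E),\qquad I(\rho)=\liminf_{h\downarrow0}\frac{D(\rho)-D(\rho\circ T_h)}{h},
\end{equation}
the latter for $\rho\in S_b(\M,\phi)$. In finite dimensions $I$ is the usual entropy production. As in \cite{GJLL}, $\al_1$ is defined by entropy decay, and $\al_c$ is the infimum of $\al_1(L\ten\id_\Q)$ over all $\sigma$-finite von Neumann algebras $\Q$.

We say that $T_t$ satisfies the {\bf $(A,B)$-defective CMLSI} if the semigroup $T_t\ten\id_\Q$ satisfies
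\[ D(\rho)\le A\,I(\rho)+B,\qquad \rho\in S_b(\M\vten\Q,\phi\ten\tau_\Q), \]
for every finite von Neumann algebra $(\Q,\tau_\Q)$.

\begin{theorem}\label{thm:GNS}
Let $T_t$ be a GNS-symmetric QMS on a $\sigma$-finite von Neumann algebra. Define
\[ \Theta=\inf\Big\{A+\frac{B+1}{\la}\ \Big|\ A,B\ge0,\ T_t\text{ satisfies the $(A,B)$-defective CMLSI}\Big\}, \]
with $\Theta=\infty$ if $\la=0$ or there is no such pair. Then
\[ \frac{c_0}{\Theta}\le\al_c\le\frac{3}{2\Theta}. \]
\end{theorem}

This is the quantitative form of \eqref{eq:diagram}. The choice $A=0$ and $B=\ln C_{cb}(E)$, where $C_{cb}$ is the complete Pimsner--Popa index, returns the index bound of \cite{GJLL} up to a constant. Corollary \ref{cor:index} gives a relative version of that bound. We do not treat KMS-symmetric semigroups, which are allowed in \cite{GW2}.

\subsection{The cost of a reference system}
For an ergodic semigroup, the passage from $\al_1$ to $\al_c$ can be controlled by the eigenvalues of the generator alone. Let $Z(t)=\Tr e^{-tL}$ be the trace on the GNS Hilbert space, and put
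\[ t_{sp}=\inf\{t>0\mid Z(t)\le1.1\}. \]

\begin{theorem}\label{thm:heat}
Let $T_t$ be an ergodic GNS-symmetric QMS with $\al_1>0$, and suppose $Z(t)<\infty$ for some $t>0$. Then $\al_c>0$, and for every such $t$,
\[ \frac{c_0}{\al_c}\le\frac1{2\al_1}+\frac t2+\frac{1+\ln Z(t)}{\la}. \]
In particular, $c_0\,\al_c^{-1}\le\al_1^{-1}+t_{sp}$.
\end{theorem}

No hyperboundedness is assumed, and the smallest weight of the invariant state does not appear. For finite reversible chains, the estimate in \cite[Section 3.3]{GJLL} bounds $\al_c$ below by the scalar LSI constant $\al_2$, with a loss of order $\ln\ln\|\mu^{-1}\|_\infty$. We remove this loss for planar graphs, and more generally as follows.

\begin{cor}\label{cor:minor}
For every $h$ there is $c(h)>0$ with the following property. If the transition graph of a finite irreducible reversible Markov chain does not contain the complete graph $K_h$ as a minor, then $\al_c\ge c(h)\,\al_2$. The jump rates and the invariant measure are arbitrary.
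\end{cor}

\subsection{A drift criterion}
Lyapunov conditions are a standard source of defective inequalities for diffusions \cite{CGWW}. Theorem \ref{thm:GNS} makes them available for CMLSI. Below, $L_*$ is the adjoint of $L$ for the matrix trace.

\begin{theorem}\label{thm:drift}
Let $T_t=e^{-tL}$ be an ergodic QMS on $\bM_d$, GNS-symmetric with respect to the state with density $e^{-V}$. If
\[ L(V)+L_*(1)\ge aV-b \]
for some $a>0$ and $b\ge0$, then $\displaystyle \al_c\ge\frac{c_0\,a\la}{2\la+2b+a}$.
\end{theorem}

For the $n$-level birth-death process of \cite[Section 5.3]{GJLL}, normalized to have unit death rate, this gives the sharp order $\al_c\asymp1/n$ uniformly in the inverse temperature $\beta\ge1$. The estimates through $t_{cb}$ or hyperboundedness give at best the order $1/(\beta n)$. See Example \ref{ex:bd}.

\subsection{Outline of the paper}
Section \ref{sec:trace} contains the proof of Theorem \ref{thm:trace}. Nothing essential is lost by reading it for matrix-valued functions on a finite set. Section \ref{sec:GNS} derives Theorem \ref{thm:GNS} by Haagerup's reduction. The applications are proved in Section \ref{sec:appl}, and Section \ref{sec:final} lists some questions.

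\medskip\noindent{\bf Notations.} Spectral projections are written as $\one(x>a)$, and $\ln_+=\max(\ln,0)$. For a $C^1$ function $F$, the divided difference is $F^{[1]}(a,b)=(F(a)-F(b))/(a-b)$, with the value $F'(a)$ on the diagonal. The scalar LSI constant is normalized by $\al_2\Ent_\mu(f^2)\le2\E(f,f)$, so that $\al_2\le\al_1\le\la$.

\section{Tightening for Symmetric Markov Semigroups}\label{sec:trace}
Throughout this section $T_t$ is a symmetric QMS on $(\M,\tau)$ with gap $\la>0$.

\subsection{Derivations and entropy production}
We use the differential calculus of Cipriani and Sauvageot \cite{CS}. There are a Hilbert space $\cH$, with commuting left and right unital $*$-actions of $\M$, and a derivation $\partial:\A\to\cH$ such that
\[ \E(x,y)=\langle\partial x,\partial y\rangle,\qquad \partial|_\N=0. \]
For instance, one can take an ultraproduct as $t\to0$ of the GNS bimodules $(\cH_t,\xi_t)$ of the maps $T_t$, with $\partial x=((2t)^{-1/2}(x\xi_t-\xi_tx))_t$. Normality of the actions will not be needed.

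Write $l_x$ and $r_x$ for the two actions of $x$. If $x\in\A$ is self-adjoint and $F$ is $C^1$ on an interval containing its spectrum, then $F(x)\in\A$ and
\[ \partial F(x)=F^{[1]}(l_x,r_x)\,\partial x. \]
We denote by $\mu_x$ the joint spectral measure of $(l_x,r_x)$ in the vector $\partial x$.

For positive invertible $x\in\M$ and $\eta\in\cH$, the Bogoliubov--Kubo--Mori form is
\begin{align*}
\gamma_x(\eta)=\langle\eta,\ln^{[1]}(l_x,r_x)\eta\rangle
&=\int_0^\infty\|(x+s)^{-1/2}\eta(x+s)^{-1/2}\|^2ds\\
&=\int_0^1\langle\eta,(tl_x+(1-t)r_x)^{-1}\eta\rangle\,dt.
\end{align*}
For general $x\ge0$ put $\gamma_x=\sup_{\eps>0}\gamma_{x+\eps}$. The form $\gamma_x$ decreases in $x$, and $\gamma_{cx}=c^{-1}\gamma_x$. If a projection $e$ commutes with $x$ and $\eta=e\eta e$, then $\gamma_x(\eta)=\gamma_{exe}(\eta)$. The chain rule gives
\[ I(x)=\gamma_x(\partial x)=\int\ln^{[1]}d\mu_x,\qquad x\in\A_{++}. \]

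\begin{lemma}\label{lem:bkm}
Let $x\in\M$ be positive and $\eta\in\cH$.
\begin{enumerate}
\item[i)] For mutually orthogonal projections $e_i$, we have $\sum_i\gamma_{e_ixe_i}(e_i\eta e_i)\le\gamma_x(\eta)$.
\item[ii)] If $0<\eps\le x\le\eps e^{\ell}$, then $\gamma_x(\eta)\le(1+\ell)\min\{\|x^{-1/2}\eta\|^2,\|\eta x^{-1/2}\|^2\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For i) it suffices to consider finitely many projections. With $S=tl_x+(1-t)r_x+\eps$,
\[ \langle\eta,S^{-1}\eta\rangle=\sup_{\zeta\in\cH}\big(2\operatorname{Re}\langle\zeta,\eta\rangle-\langle\zeta,S\zeta\rangle\big). \]
Restrict the supremum to $\zeta=\sum_i\zeta_i$ with $\zeta_i=e_i\zeta_ie_i$. Since the two actions commute, $\langle\zeta_i,S\zeta_j\rangle=0$ for $i\neq j$. In $\langle\zeta_i,S\zeta_i\rangle$ we may replace $x$ by $e_ixe_i$. Optimize over each $\zeta_i$, integrate in $t$, and let $\eps\to0$.

Part ii) follows by functional calculus from
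\begin{equation}\label{eq:scalar}
\max(a,b)\ln^{[1]}(a,b)=\frac{d}{1-e^{-d}}\le1+d,\qquad d=|\ln(a/b)|. \qedhere
\end{equation}
\end{proof}

\subsection{What the spectral gap controls}
The two lemmas of this subsection have finite dimensional counterparts in \cite[Lemmas 2.2 and 3.3]{GW2}. The second goes back to the midpoint estimate of Gao and Guo \cite{GG}. We include proofs that work in finite von Neumann algebras.

\begin{lemma}\label{lem:hell}
For $x\in\A_{++}$ we have $\|\sqrt x-\sqrt{Ex}\|_2^2\le I(x)/(2\la)$. If also $Ex\le1$, then $\tau(x\one(x>4))\le2I(x)/\la$.
\end{lemma}
\begin{proof}
The inequality $(\sqrt a+\sqrt b)^{-2}\le\frac14\ln^{[1]}(a,b)$ gives $\E(\sqrt x,\sqrt x)\le I(x)/4$. Put $y=E\sqrt x$. Then $y^2\le Ex$, so $y\le\sqrt{Ex}$ and
\[ \|\sqrt x-\sqrt{Ex}\|_2^2=2\tau(x)-2\tau(y\sqrt{Ex})\le2\|\sqrt x-y\|_2^2\le\frac{I(x)}{2\la}. \]
If $Ex\le1$ and $p=\one(x>4)$, then $\|\sqrt{Ex}\,p\|_2\le\|p\|_2\le\frac12\|\sqrt x\,p\|_2$. Hence $\|\sqrt x\,p\|_2\le2\|\sqrt x-\sqrt{Ex}\|_2$.
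\end{proof}

Fix $\rho\in\A_{++}$ and define
\[ \si=E\rho,\qquad m=\frac{\rho+\si}2,\qquad \Delta=\int_0^\infty\tau\Big(\big((m+s)^{-1}(m-\si)\big)^2\Big)ds. \]
Since $\partial m=\partial\rho/2$ and $m\ge\rho/2$, we have $I(m)\le I(\rho)/2$. Both $\rho$ and $\si$ are at most $2m$. The comparison of relative entropy with the BKM metric \cite[Lemma 2.2]{GR} therefore gives
\begin{equation}\label{eq:GR}
(2\ln2-1)\Delta\le D(\si\|m)\le\Delta,\qquad D(\rho\|m)\le\Delta.
\end{equation}

\begin{lemma}\label{lem:mid}
$\Delta\le19\,I(\rho)/\la$.
\end{lemma}
\begin{proof}
For $s>0$ let $R=(m+s)^{-1}$, $r=(\si+s)^{-1}$, $y=E(R)$ and $Y=R-y$. Then
\[ D(\si\|m)=\int_0^\infty\tau(\si(y-r))\,ds. \]
Using $Em=\si$, we compute
\[ E\big(Y(m+s)Y\big)=y(\si+s)y-y=(y-r)+(y-r)(\si+s)(y-r)\ge y-r. \]
Put $\delta=\sqrt\rho-\sqrt\si$. Then $\rho\le2\si+2\delta^2$, so $m+s\le\frac32(\si+s)+\delta^2$. It follows that
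\begin{equation}\label{eq:two}
\tau(\si(y-r))\le\tfrac32\|(\si+s)^{1/2}Y\si^{1/2}\|_2^2+\tau(\delta^2\,Y\si Y).
\end{equation}

For the first term, apply the Poincar\'e inequality to $(\si+s)^{1/2}R\si^{1/2}\in\A$. Since $\si\in\N$ and $\si+s\le2(m+s)$,
\[ \la\|(\si+s)^{1/2}Y\si^{1/2}\|_2^2\le\|(\si+s)^{1/2}R(\partial m)R\si^{1/2}\|^2\le4\|R^{1/2}(\partial m)R^{1/2}\|^2. \]
Thus the first term of \eqref{eq:two} has integral at most $6I(m)/\la\le3I(\rho)/\la$.

For the second term, the Schwarz inequality for $E$ gives
\[ Y\si Y\le2R\si R+2y\si y\le2R\si R+2E(R\si R). \]
Also $\int_0^\infty R\si R\,ds\le2\int_0^\infty m(m+s)^{-2}ds=2$. By Lemma \ref{lem:hell}, the second term has integral at most $8\|\delta\|_2^2\le4I(\rho)/\la$. Altogether $D(\si\|m)\le7I(\rho)/\la$, and \eqref{eq:GR} finishes the proof.
\end{proof}

\subsection{Reduction to a bounded mean}
The operator $\si$ need not commute with $m$, and its condition number is arbitrary. The next lemma allows us to treat its dyadic scales separately. Let
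\[ f_j=\one(2^{j-1}<\si\le2^j)\in\N,\qquad m_j=f_jmf_j,\qquad j\in\mathbb Z. \]
Only finitely many $f_j$ are nonzero.

\begin{lemma}\label{lem:flat}
We have
\[ D(m)\le190\,\Delta+4\|\sqrt m-\sqrt\si\|_2^2+4\sum_j\tau\big(m_j\ln_+(2^{-j-2}m_j)\big). \]
\end{lemma}
\begin{proof}
As in \cite{Virosztek}, we write entropy as an integral of logarithms of determinants. Let $r=(\si+s)^{-1}$ and $X_s=r^{1/2}(m+s)r^{1/2}$. Then $\tau(X_s)=1$. Multiplicativity of the Fuglede--Kadison determinant gives $\tau(\ln X_s)=\tau(\ln(m+s))-\tau(\ln(\si+s))$. Integrating and using $\tau(m)=\tau(\si)$, we get the first of the identities
\[ D(m)=\int_0^\infty\tau(X_s-1-\ln X_s)\,ds,\qquad \Delta=\int_0^\infty\|1-X_s^{-1}\|_2^2\,ds. \]
The second holds because $1-X_s^{-1}$ is similar to $(m+s)^{-1}(m-\si)$.

Fix $s$ and let $p=\one(X_s>2)$. Since $a-1-\ln a\le a(1-a^{-1})^2$ for $a>0$,
\begin{equation}\label{eq:split}
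\tau(X_s-1-\ln X_s)\le2\|1-X_s^{-1}\|_2^2+\tau(X_sp),\qquad \tau(p)\le4\|1-X_s^{-1}\|_2^2.
\end{equation}
To estimate $\tau(X_sp)$, write $X_s=U^*U+sr$ with $U=\sqrt m\,r^{1/2}$. Define the projections
\[ p_j=\one\big(m_j>4\sqrt{2^js}\big)\le f_j,\qquad f=\sum_{2^j\le s}f_j,\qquad P=\sum_{2^j\le s}p_j. \]
Then $U=U_1+U_2$, where
\begin{align*}
U_1&=(\sqrt m-\sqrt\si)(1-f)r^{1/2}+\sqrt m\,Pr^{1/2},\\
U_2&=\sqrt\si(1-f)r^{1/2}+\sqrt m\,(f-P)r^{1/2}.
\end{align*}
We have
\[ \|\sqrt m(f-P)\sqrt m\|\le\sum_{2^j\le s}\|(f_j-p_j)m_j(f_j-p_j)\|\le4\sqrt s\sum_{2^j\le s}2^{j/2}\le14s. \]
Hence $\|U_2\|^2\le(1+\sqrt{14})^2\le23$. Since $sr\le1$,
\begin{equation}\label{eq:Xp}
\tau(X_sp)\le\|Up\|_2^2+\tau(p)\le2\|U_1\|_2^2+47\tau(p).
\end{equation}

The two summands of $U_1$ have orthogonal right supports, so
\[ \|U_1\|_2^2\le\sum_{2^j>s}2^{1-j}\|(\sqrt m-\sqrt\si)f_j\|_2^2+\frac1s\sum_{2^j\le s}\tau(m_jp_j). \]
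For $a\ge0$, the integral of $ds/s$ over $\{s\ge2^j: a>4\sqrt{2^js}\}$ equals $2\ln_+(2^{-j-2}a)$. Therefore
\[ \int_0^\infty\|U_1\|_2^2\,ds\le2\|\sqrt m-\sqrt\si\|_2^2+2\sum_j\tau\big(m_j\ln_+(2^{-j-2}m_j)\big). \]
Combine this with \eqref{eq:split} and \eqref{eq:Xp}.
\end{proof}

\subsection{The level estimate}
The following lemma is the core of the proof, and the only place where the defective inequality is used. Summing estimates over levels is a classical technique \cite{BCLS}. The additional step here is a second decomposition of each level along the spectrum of its conditional expectation.

\begin{lemma}[Level estimate]\label{lem:level}
Assume \eqref{eq:defect}. If $u\in\A_{++}$ and $Eu\le1$, then
\[ \tau\big(u\ln_+(u/4)\big)\le\Big(14112\,A+\frac{36(B+1)}{\la}\Big)I(u). \]
\end{lemma}
\begin{proof}
Put $W=\tau(u\one(u>4))$, so that $W\le2I(u)/\la$ by Lemma \ref{lem:hell}. Fix $K\ge8(B+1)$. Let $I_K$ be the integral of $\ln^{[1]}d\mu_u$ over the pairs $(a,b)$ with at least one coordinate in $(e^K,e^{5K})$. The first four steps prove
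\begin{equation}\label{eq:window}
K\,\tau\big(u\,\one(e^{2K}\le u\le e^{4K})\big)\le588\,A\,I_K+16e^{-K/2}W.
\end{equation}

\emph{Step 1: cutting out a level.} Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[2,4]$, $\chi=0$ outside $(1,5)$, and $|\chi'|\le2$. Put $h(a)=\chi(K^{-1}\ln a)$. We also write $h$ for $h(u)$, and define
\[ g=huh,\qquad q=Eg. \]
Then $g\le e^{5K}$ and $q\le Eu\le1$. The support projection of $g$ has trace at most $e^{-K}W$. By the Leibniz rule,
\[ \partial g=\eta+\sqrt g\,\zeta_1+\zeta_2\sqrt g,\qquad \eta=h(\partial u)h,\quad \zeta_1=\sqrt u\,\partial h,\quad \zeta_2=(\partial h)\sqrt u. \]
We claim that
\begin{equation}\label{eq:parts}
\gamma_g(\eta)\le I_K,\qquad \|\zeta_1\|^2+\|\zeta_2\|^2\le\frac{6I_K}{K}.
\end{equation}
The first bound holds because, whenever $h(a)h(b)\neq0$,
\[ h(a)^2h(b)^2\ln^{[1]}\big(ah(a)^2,bh(b)^2\big)\le\frac{h(a)^2h(b)^2}{\min(h(a),h(b))^2}\ln^{[1]}(a,b)\le\ln^{[1]}(a,b). \]
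For the second, let $d=|\ln(a/b)|>0$. Then $|h(a)-h(b)|\le\min(1,2d/K)$, and \eqref{eq:scalar} yields
\[ \frac{\max(a,b)\,h^{[1]}(a,b)^2}{\ln^{[1]}(a,b)}\le\frac{1+d}{d^2}\min\Big(1,\frac{4d^2}{K^2}\Big)\le\frac4{K^2}+\frac2K\le\frac3K. \]
This extends to $a=b$ by continuity. Moreover $h^{[1]}(a,b)=0$ unless $a$ or $b$ lies in $(e^K,e^{5K})$. This proves \eqref{eq:parts}.

\emph{Step 2: choosing the backgrounds.} For $i\ge0$ put $K_i=2^iK$ and $\eps_i=e^{-2K_i}$. The projections
\[ e_0=\one(q>\eps_0),\qquad e_i=\one(\eps_i<q\le\eps_{i-1})\quad(i\ge1) \]
belong to $\N$ and sum to the support of $q$. Define
\[ g_i=e_ige_i,\qquad w_i=\tau(g_i)=\tau(qe_i),\qquad k_i=g_i+\eps_ie_i. \]
Then $\sum_iw_i=\tau(g)$, and for every $i\ge0$,
\begin{equation}\label{eq:Ek}
Ek_i\le2qe_i\le2e^{K-K_i},\qquad \tau(k_i)\le2w_i.
\end{equation}
Apply \eqref{eq:defect} to $k_i+\eps(1-e_i)\in\A_{++}$. Its relative entropy and entropy production do not depend on $\eps$. Letting $\eps\to0$, we obtain
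\begin{equation}\label{eq:apply}
D(k_i\|Ek_i)\le A\,\gamma_{g_i+\eps_i}\big(e_i(\partial g)e_i\big)+2Bw_i.
\end{equation}

\emph{Step 3: the entropy of a piece.} For positive $k$, a projection $p$ and $\kappa>0$,
\[ D(k\|Ek)\ge\kappa\,\tau(kp)-e^\kappa\tau(E(k)p). \]
This follows from data processing for the measurement $\{p,1-p\}$ and the inequalities $a\ln(a/b)\ge(\kappa+1)a-e^\kappa b$ and $a\ln(a/b)\ge a-b$.

Take $k=k_i$, $\kappa=K_i/2$, and let $p$ be the support of $g_i$. This projection is equivalent to a subprojection of the support of $g$, so $\tau(p)\le e^{-K}W$. By \eqref{eq:Ek},
\begin{equation}\label{eq:lower}
D(k_i\|Ek_i)\ge\tfrac12K_iw_i-2e^{-K_i/2}W.
\end{equation}

\emph{Step 4: the entropy production of a piece.} Lemma \ref{lem:bkm} ii) applies to $g_i+\eps_i$ with $1+\ell\le2+5K+2K_i\le8K_i$. Also $\|(g_i+\eps_i)^{-1/2}e_i\sqrt g\|\le1$. The decomposition of $\partial g$ therefore gives
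\begin{equation}\label{eq:upper}
\gamma_{g_i+\eps_i}\big(e_i(\partial g)e_i\big)\le3\gamma_{g_i}(e_i\eta e_i)+24K_i\big(\|\zeta_1e_i\|^2+\|e_i\zeta_2\|^2\big).
\end{equation}
The same factor $K_i$ appears in \eqref{eq:lower} and \eqref{eq:upper}. Insert both estimates into \eqref{eq:apply}, use $2B\le K_i/4$, and divide by $2^i$:
\[ \tfrac14Kw_i\le3A\,\gamma_{g_i}(e_i\eta e_i)+24AK\big(\|\zeta_1e_i\|^2+\|e_i\zeta_2\|^2\big)+2^{1-i}e^{-K/2}W. \]
Now sum over $i$. By Lemma \ref{lem:bkm} i) and \eqref{eq:parts},
\[ \tfrac14K\tau(g)\le147\,A\,I_K+4e^{-K/2}W. \]
This implies \eqref{eq:window}.

\emph{Step 5: summing over levels.} Let $K$ run through $2^{n+3}(B+1)$ for $n\ge0$. Any number lies in at most three of the intervals $(e^K,e^{5K})$, so $\sum_KI_K\le6I(u)$. Also $64\sum_Ke^{-K/2}\le2$. Hence
\begin{align*}
\tau\big(u\ln_+(u/4)\big)&\le16(B+1)W+\sum_K4K\,\tau\big(u\,\one(e^{2K}\le u\le e^{4K})\big)\\
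&\le18(B+1)W+14112\,A\,I(u).
\end{align*}
The bound $W\le2I(u)/\la$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trace}]
Put $u_j=2^{-j}m_j+1-f_j\in\A_{++}$. Then $Eu_j\le1$ and
\[ \tau\big(m_j\ln_+(2^{-j-2}m_j)\big)=2^j\tau\big(u_j\ln_+(u_j/4)\big). \]
By Lemma \ref{lem:bkm} i),
\[ \sum_j2^jI(u_j)=\sum_j\gamma_{m_j}\big(f_j(\partial m)f_j\big)\le I(m)\le\tfrac12I(\rho). \]
Expanding the definitions and using \eqref{eq:GR}, we have
\[ D(\rho)=D(\rho\|m)+D(\si\|m)+2D(m)\le2\Delta+2D(m). \]
Apply Lemma \ref{lem:flat}. Then use Lemma \ref{lem:mid} for $\Delta$, Lemma \ref{lem:hell} for $m$, and Lemma \ref{lem:level} for each $u_j$. We find
\begin{align*}
D(\rho)&\le\Big(\frac{382\cdot19+2}{\la}+56448\,A+\frac{144(B+1)}{\la}\Big)I(\rho)\\
&\le6\cdot10^4\Big(A+\frac{B+1}{\la}\Big)I(\rho).\qedhere
\end{align*}
\end{proof}

\begin{rem}
Suppose $T_t\le_{cp}C_0E$ for one value of $t$. Iterating the entropy difference lemma \cite[Lemma 2.1]{GJLL} gives $D(\rho\|T_t\rho)\le\frac t2I(\rho)$. Hence \eqref{eq:defect} holds for all amplifications, with $A=t/2$ and $B=\ln C_0$. Up to the constant, Theorem \ref{thm:trace} then recovers the estimates of \cite[Section 3.2]{GJLL}.
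\end{rem}

\section{Tightening for GNS-Symmetric Semigroups}\label{sec:GNS}
Let $T_t$ be GNS-$\phi$-symmetric on $\M$. It commutes with the modular group. On the standard Hilbert space $L_2(\M)$, the maps $x\phi^{1/2}\mapsto T_t(x)\phi^{1/2}$ form a self-adjoint contraction semigroup that commutes with the modular conjugation $J$. We denote it again by $T_t=e^{-tL}$, and put $\E(\xi)=\|L^{1/2}\xi\|^2\in[0,\infty]$.

\subsection{Haagerup's reduction}
Let $G=\bigcup_n2^{-n}\mathbb Z$ act on $\M$ by the modular group. The crossed product $\hat\M=\M\rtimes G$ is generated by $\M$ and unitaries $u_g$, $g\in G$. Let $E_\M:\hat\M\to\M$ be the canonical expectation, and write $\hat\rho=\rho\circ E_\M$ for a state $\rho$ of $\M$. Extend $T_t$ by $\hat T_t(xu_g)=T_t(x)u_g$, and extend $E$ in the same way. We use the following facts from \cite{HJX} and \cite[Theorem 4.3 and Lemmas 4.4, 4.5]{GJLL}.
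\begin{enumerate}
\item[(a)] There are increasing finite subalgebras $\M_n\subset\hat\M$ containing all $u_g$, with $\hat\phi$-preserving expectations $E_{\M_n}$ that converge to the identity pointwise $\sigma$-strongly. The tracial state of $\M_n$ is $\tau_n=\hat\phi(d_n\,\cdot\,)$, where $d_n\in\{u_g\}''$ is positive, invertible and in the centralizer of $\hat\phi$.
\item[(b)] The maps $\hat T_t$ and $\hat E$ commute with $E_\M$ and $E_{\M_n}$. The restriction of $\hat T_t$ to $\M_n$ is a $\tau_n$-symmetric QMS.
\item[(c)] With $\rho_n=\hat\rho|_{\M_n}$, we have $D(\rho_n\|\si_n)\to D(\rho\|\si)$ for all normal states $\rho,\si$ of $\M$.
\end{enumerate}
The isometry $x\mapsto xd_n^{1/2}\hat\phi^{1/2}$ embeds $L_2(\M_n,\tau_n)$ into $L_2(\hat\M)$. It preserves positive cones and intertwines the semigroups, because $d_n$ is fixed by $\hat T_t$. On $L_2(\hat\M)\cong L_2(\M)\ten\ell_2(G)$, the semigroup $\hat T_t$ acts as $T_t\ten1$. Consequently the semigroup on $\M_n$ converges to $\hat E|_{\M_n}$, and its gap is at least $\la$.

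The crossed product is not a tensor amplification of $\M$. To transfer the defective inequality to it, we use the usual F\o lner approximation (see \cite[Section 4.2]{BO}).

\begin{lemma}\label{lem:transfer}
If $T_t$ satisfies the $(A,B)$-defective CMLSI, then \eqref{eq:defect} holds on every $\M_n$.
\end{lemma}
\begin{proof}
Let $\rho\in S_b(\M\ten\bM_k,\phi\ten\tr/k)$. The function $t\mapsto D(\rho\circ T_t)$ is nonincreasing, and its derivative is $-I(\rho\circ T_t)$ almost everywhere. Here we omit $\ten\id$ from the notation. Integrating the hypothesis over $[0,h]$ gives
\begin{equation}\label{eq:int}
h\big(D(\rho\circ T_h)-B\big)\le A\big(D(\rho)-D(\rho\circ T_h)\big).
\end{equation}

For finite $F\subset G$, define normal unital completely positive maps
\begin{align*}
\theta_F&:\M\ten\bM_{|F|}\to\hat\M,&\theta_F([x_{g,g'}])&=|F|^{-1}\textstyle\sum_{g,g'\in F}u_gx_{g,g'}u_{g'}^*,\\
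\kappa_F&:\hat\M\to\M\ten\bM_{|F|},&\kappa_F(y)&=[E_\M(u_g^*yu_{g'})]_{g,g'\in F}.
\end{align*}
We have $\theta_F\kappa_F(xu_g)=\frac{|F\cap(F+g)|}{|F|}xu_g$. These compositions preserve $\hat\phi$. Along a F\o lner sequence they converge to the identity strongly on $L_2(\hat\M)$, hence pointwise $\sigma$-weakly on $\hat\M$. Data processing and lower semicontinuity then give
\[ D(\omega\circ\theta_F\|\omega'\circ\theta_F)\longrightarrow D(\omega\|\omega') \]
for all normal states $\omega,\omega'$ of $\hat\M$. Furthermore $\theta_F$ intertwines $T_t\ten\id$ with $\hat T_t$ and $E\ten\id$ with $\hat E$, and $\hat\phi\circ\theta_F=\phi\ten\tr/|F|$. So \eqref{eq:int} holds for $\hat T_t$ on $S_b(\hat\M,\hat\phi)$. Composing states with $E_{\M_n}$, we see that it also holds on $S_b(\M_n,\tau_n)$.

Finally, let $\rho$ be an invertible density in the Dirichlet algebra of $\M_n$. Since $D(\hat T_h\rho\|\rho)\ge0$,
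\[ 0\le D(\rho)-D(\hat T_h\rho)\le\tau_n\big((\rho-\hat T_h\rho)\ln\rho\big)=h\,\E(\rho,\ln\rho)+o(h). \]
Dividing \eqref{eq:int} by $h$ and letting $h\to0$ gives \eqref{eq:defect} for densities. The general case follows by homogeneity.
\end{proof}

\subsection{Entropy decay}
\begin{proof}[Proof of Theorem \ref{thm:GNS}]
Suppose $\la>0$ and the $(A,B)$-defective CMLSI holds. Put $\al=c_0\la/(\la A+B+1)$. By Lemma \ref{lem:transfer} and Theorem \ref{thm:trace}, relative entropy decays at rate $2\al$ on every $\M_n$. By (b) and (c), it does so on $\M$.

For finite $\Q$, the semigroup $T_t\ten\id_\Q$ satisfies the same hypotheses, so $\al_1(L\ten\id_\Q)\ge\al$. For $\sigma$-finite $\Q$, apply the reduction to $\Q$ alone and approximate by the algebras $\M\vten\Q_n$. Relative entropies converge as in (c), by data processing and lower semicontinuity. Thus $\al_c\ge\al$, which proves the lower bound.

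Conversely, if $\al_c>0$, the defective CMLSI holds with $A=1/(2\al_c)$ and $B=0$. By Lemma \ref{lem:transfer}, each $\M_n$ has MLSI constant, and hence gap, at least $\al_c$. The spaces $L_2(\M_n)$ have dense union in $L_2(\hat\M)$, so $\la\ge\al_c$. Therefore $\Theta\le3/(2\al_c)$.
\end{proof}

For the applications we need a Stroock--Varopoulos inequality for the entropy production \eqref{eq:I}. Compare \cite[Proposition 3.1]{GW2} for finite dimensional channels.

\begin{lemma}\label{lem:SV}
For $\rho\in S_b(\M,\phi)$ we have $I(\rho)\ge2\,\E(\rho^{1/2})$.
\end{lemma}
\begin{proof}
It suffices to show that
\begin{equation}\label{eq:step}
D(\rho)-D(\rho\circ T_h)\ge1-\|T_h\rho^{1/2}\|^2,
\end{equation}
and then to divide by $h$ and use the spectral theorem.

In the tracial case, let $\nu$ be the positive measure determined by
\[ \int F_1(a)F_2(b)\,d\nu=\tau\big(T_h(F_1(\rho))\,F_2(T_h\rho)\big). \]
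Then $a\,d\nu$ is a probability measure. By Jensen's inequality, the left side of \eqref{eq:step} is
\[ \int a\ln\frac ab\,d\nu\ge-2\ln\int\sqrt{ab}\,d\nu=-2\ln\tau\big(T_h(\sqrt\rho)\sqrt{T_h\rho}\big)\ge-\ln\|T_h\sqrt\rho\|_2^2. \]
This gives \eqref{eq:step}.

In general, apply the tracial case to $\rho_n$. The states $\hat\rho\circ E_{\M_n}$ converge to $\hat\rho$ in norm. By the Powers--St\o rmer inequality, their square roots converge in $L_2(\hat\M)$ to $\hat\rho^{1/2}$, which is the image of $\rho^{1/2}\in L_2(\M)$. The entropies converge by (c).
\end{proof}

\section{Applications and Examples}\label{sec:appl}
\subsection{Heat trace}
The next lemma combines the Gibbs variational principle with the observation of Dutta and Faulkner \cite{DF} that the canonical purification controls mutual information.

\begin{lemma}\label{lem:mutual}
Suppose $Z(t)<\infty$ for some $t>0$, and let $\Q$ be finite. Let $\rho$ be a normal state of $\M\vten\Q$ with marginals $\rho_\M$ and $\rho_\Q$. Then
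\[ D(\rho\|\rho_\M\ten\rho_\Q)\le t\,\E(\rho^{1/2})+\ln Z(t), \]
where $\E$ is the quadratic form of $L\ten1$.
\end{lemma}
\begin{proof}
Choose an orthonormal eigenbasis of $L$ with $Lv_k=\la_kv_k$ and $Jv_k=v_k$. Let $\omega$ be the state of $B(L_2(\M))$ with density $e^{-tL}/Z(t)$.

First consider a unit vector $\xi=\sum_kv_k\ten\xi_k$, where the sum is finite and $\xi_k=\xi_k^*\in\Q$. Let $C$ be the column with entries $\xi_k$. The vector state $\psi$ of $\xi$ on $B(L_2(\M))\vten\Q$ has density $CC^*$. Since the $\xi_k$ are self-adjoint, its marginal $\psi_\Q$ has density $\sum_k\xi_k^2=C^*C$. These two densities have the same entropy, so
\[ D(\psi\|\omega\ten\psi_\Q)=\sum_k\|\xi_k\|_2^2\big(t\la_k+\ln Z(t)\big)=t\,\E(\xi)+\ln Z(t). \]

The vector $\rho^{1/2}$ is invariant under the modular conjugation. Its coefficients are therefore self-adjoint elements of $L_2(\Q)$. If $\E(\rho^{1/2})<\infty$, it is a limit in form norm of vectors $\xi$ as above. Lower semicontinuity and restriction to $\M\vten\Q$ give
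\[ D(\rho\|\omega|_\M\ten\rho_\Q)\le t\,\E(\rho^{1/2})+\ln Z(t). \]
By the chain rule \cite[Chapter 5]{OP}, the left side equals $D(\rho\|\rho_\M\ten\rho_\Q)+D(\rho_\M\|\omega|_\M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heat}]
By ergodicity and the chain rule, every $\rho\in S_b(\M\vten\Q,\phi\ten\tau_\Q)$ satisfies
\begin{equation}\label{eq:chain}
D(\rho)=D(\rho_\M\|\phi)+D(\rho\|\rho_\M\ten\rho_\Q).
\end{equation}
Along the semigroup, the first term decays at rate $2\al_1$ and the second does not increase. Hence $D(\rho_\M\|\phi)\le I(\rho)/(2\al_1)$. Together with Lemmas \ref{lem:mutual} and \ref{lem:SV}, this gives the defective CMLSI with
\[ A=\frac1{2\al_1}+\frac t2,\qquad B=\ln Z(t). \]
The spectrum of $L$ is discrete, so $\la>0$ and Theorem \ref{thm:GNS} applies. For the last assertion take $t=t_{sp}$, and note that $1+e^{-\la t_{sp}}\le Z(t_{sp})\le1.1$ forces $\la^{-1}\le t_{sp}/\ln10$.
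\end{proof}

\begin{rem}
In the ergodic trace symmetric case, the kernel $k_t$ of $T_t$ satisfies $\|k_t-1\|_\infty\le0.1$ for $t>t_{cb}$ \cite[Section 3.2]{GJLL}. Then $Z(2t)=1+\|k_t-1\|_2^2\le1.01$, so $t_{sp}\le2t_{cb}$. Also $\al_1^{-1}\le2t_{cb}$. Up to a universal factor, Theorem \ref{thm:heat} is thus never weaker than $\al_c\ge1/(2t_{cb})$ in this setting.
\end{rem}

\subsection{Graphs with an excluded minor}
We use the decomposition theorem of Klein, Plotkin and Rao \cite{KPR}, in the form given in \cite[Section 2]{LOT}. For every $h$ there is $\kappa=\kappa(h)\ge1$ with the following property. Let $d$ be the path pseudometric of a finite $K_h$-minor-free graph with nonnegative edge lengths. Then there is a random partition of the vertices into sets of diameter at most $1$ such that, for each vertex $x$, the ball of radius $1/\kappa$ about $x$ lies in a single part with probability at least $1/2$.

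The localization of the spectral embedding in the next proof is taken from Lee, Oveis Gharan and Trevisan \cite{LOT}.

\begin{proof}[Proof of Corollary \ref{cor:minor}]
Let $(\Omega,\mu)$ be the state space and $0=\la_1<\la_2\le\cdots$ the eigenvalues of $L$. Fix $8<k\le|\Omega|$. Let $F:\Omega\to\mathbb R^k$ have the first $k$ orthonormal eigenfunctions as coordinates. The first one is constant, so $|F|\ge1$ and $\bar F=F/|F|$ is well defined. Give an edge $xy$ the length $|\bar F(x)-\bar F(y)|$.

For each part $C$ of a partition as above, put
\[ f_C(x)=|F(x)|\min\{1,\kappa\,d(x,\Omega\setminus C)\},\qquad w_C=\|f_C\|_2^2. \]
Since $\mu(|F|^2)=k$, we can choose the partition so that $w=\sum_Cw_C\ge k/2$. If $x,x_0\in C$, then $\langle\bar F(x),\bar F(x_0)\rangle\ge1/2$. By orthonormality,
\[ w_C\le4\,\mu\big(\langle F,\bar F(x_0)\rangle^2\big)=4. \]
On an edge $xy$, at most two of the functions $f_C$ are nonzero. Each of them satisfies
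\[ |f_C(x)-f_C(y)|\le|F(x)-F(y)|+\kappa|F(y)||\bar F(x)-\bar F(y)|\le3\kappa|F(x)-F(y)|. \]
Thus $\sum_C\E(f_C,f_C)\le18\kappa^2k\la_k$. Since $f_C$ is supported in $C$, Jensen's inequality gives
\[ \sum_C\Ent_\mu(f_C^2)\ge\sum_Cw_C\ln\frac1{\mu(C)}\ge\sum_Cw_C\ln\frac w{w_C}\ge\frac k2\ln\frac k8. \]
The scalar LSI now yields $\la_k\ge\al_2\ln(k/8)/(72\kappa^2)$. For $t=144\kappa^2/\al_2$ we obtain $Z(t)\le8+\sum_{k>8}64k^{-2}\le16$. Apply Theorem \ref{thm:heat} and use $\al_2\le\al_1\le\la$.
\end{proof}

\subsection{A relative index bound}
When part of the generator already satisfies CMLSI, only the index of the remaining fixed point algebra matters. The two costs add.

\begin{cor}\label{cor:index}
Let $L=L_0+L_1$, where $L_0$ and $L_1$ generate GNS-$\phi$-symmetric QMS on $\bM_d$ and $L_0\neq0$. Let $\N_0=\ker L_0$, and let $C$ be the least constant with $\id_{\N_0}\le_{cp}C\,E|_{\N_0}$. Then
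\[ \frac{c_0}{\al_c(L)}\le\frac1{2\al_c(L_0)}+\frac{1+\ln C}{\la(L)}. \]
\end{cor}
\begin{proof}
Let $E_0$ be the $\phi$-preserving expectation onto $\N_0$. With any reference system, $\rho\circ E_0\le C\,\rho\circ E$. Hence
\[ D(\rho\|\rho\circ E)=D(\rho\|\rho\circ E_0)+D(\rho\circ E_0\|\rho\circ E)\le\frac{I_{L_0}(\rho)}{2\al_c(L_0)}+\ln C. \]
Since $I_L=I_{L_0}+I_{L_1}\ge I_{L_0}$, Theorem \ref{thm:GNS} applies.
\end{proof}

\subsection{Drift conditions and a birth-death process}
\begin{proof}[Proof of Theorem \ref{thm:drift}]
Let $\rho$ be a bounded invertible density on $\bM_d\ten\Q$ with respect to $\tr\ten\tau_\Q$. Let $\rho_0$ be its marginal on $\bM_d$, and $S(\rho_0)=-\tr(\rho_0\ln\rho_0)$. Mutual information is at most $2S(\rho_0)$, and $S(\rho_0)\le\tr(\rho_0V)$. By \eqref{eq:chain},
\[ D(\rho)\le\tr(\rho_0V)+S(\rho_0)\le2\tr(\rho_0V). \]

Next write $D(\rho)=\tr(\rho_0V)+D(\rho\|1\ten\rho_\Q)$, and let $\rho(t)=(T_{t*}\ten\id)\rho$. Data processing gives
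\[ D\big(\rho(t)\|T_{t*}(1)\ten\rho_\Q\big)\le D(\rho\|1\ten\rho_\Q). \]
Since $\ln T_{t*}(1)=-tL_*(1)+O(t^2)$, it follows that
\[ D(\rho\|1\ten\rho_\Q)-D(\rho(t)\|1\ten\rho_\Q)\ge t\,\tr(\rho_0L_*(1))+O(t^2). \]
Therefore
\[ I(\rho)\ge\tr\big(\rho_0(L(V)+L_*(1))\big)\ge a\tr(\rho_0V)-b\ge\frac a2D(\rho)-b. \]
This is the defective CMLSI with $A=2/a$ and $B=2b/a$. Apply Theorem \ref{thm:GNS}.
\end{proof}

\begin{exam}\label{ex:bd}
Let $n\ge12$ and $\beta\ge1$. With $L_v(x)=\frac12(v^*vx+xv^*v)-v^*xv$, consider
\[ L=\sum_{j=1}^{n-1}\big(L_{e_{j,j+1}}+e^{-\beta}L_{e_{j+1,j}}\big)\quad\text{on }\bM_n. \]
Up to the time scale, this is the process of \cite[Section 5.3]{GJLL}. The bounds there have order $1/n$, with constants that depend on $\beta$. We show that
\begin{equation}\label{eq:bd}
\frac{10^{-8}}n\le\al_c\le\al_1\le\frac2n\qquad\text{for all }\beta\ge1.
\end{equation}

Here $V$ is diagonal, with $V_j=\beta(j-1)+z$ and $0\le z\le\frac12$. The nonzero eigenvalues of $L$ on diagonal matrices are $1+e^{-\beta}-2e^{-\beta/2}\cos(\pi k/n)$ for $1\le k<n$. Each off-diagonal matrix unit is an eigenvector with eigenvalue at least $1/2$. Hence $\la\ge(1-e^{-1/2})^2\ge1/7$.

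The matrix $L(V)+L_*(1)$ is diagonal. Its $j$-th entry is at least $\beta(1-e^{-\beta})\ge\beta/2$ for $j\ge2$, and at least $-1-\beta e^{-\beta}$ for $j=1$. So Theorem \ref{thm:drift} applies with $a=1/(2n)$ and $b=2$, which gives the lower bound in \eqref{eq:bd}. For the upper bound, the maximally mixed state has $I\le\beta$ and $D\ge\beta(n-1)/2-\ln n\ge\beta n/4$.

By contrast, the top level has stationary weight at most $e^{-\beta(n-1)}$ and is left at rate one. It follows that
\[ t_{cb}\ge\beta(n-1)-\ln1.1,\qquad \al_2\le\frac{2}{\beta(n-1)}, \]
where $\al_2$ refers to the diagonal chain. In the ergodic case, the rate obtained from hyperboundedness in \cite{GW2} is also a lower bound for the LSI constant, up to a universal factor \cite[Theorem 3.3]{GW1}. Neither estimate can therefore give \eqref{eq:bd} as $\beta\to\infty$.
\end{exam}

\section{Final Discussion}\label{sec:final}
\noindent{\bf 1. Beyond GNS symmetry.} Our proof uses a derivation, and Haagerup's reduction uses commutation with the modular group. For KMS-symmetric semigroups, the results of \cite{GG,GW2} suggest that the GNS gap is the right replacement for $\la$.

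\begin{prob}
Does the lower bound of Theorem \ref{thm:GNS} hold for KMS-symmetric semigroups, with the GNS gap in place of $\la$ and some universal constant?
\end{prob}

\noindent{\bf 2. Scalar and complete constants.} It is asked in \cite{GJLL} whether $\al_c=\al_1$ for classical semigroups. We do not settle this, and Corollary \ref{cor:minor} compares $\al_c$ with the smaller constant $\al_2$. Up to universal factors, however, Theorem \ref{thm:GNS} reduces the question to matrix-valued densities of large entropy. A positive answer to the following problem is equivalent to $\al_c\asymp\al_1$ for all finite reversible chains.

\begin{prob}
Is there a universal $C$ such that every finite irreducible reversible Markov chain satisfies the $(C/\al_1,C)$-defective CMLSI?
\end{prob}

\end{document}
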